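\documentclass[runningheads]{llncs}
\usepackage{amsmath,bm}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\EP}{\mbox{\sc EndPoint}^*}
\newcommand{\Vote}{\mbox{\sc Vote}}
\newcommand{\LV}{\mbox{\sc LeftVeto}}
\newcommand{\RV}{\mbox{\sc RightVeto}}

\begin{document}

\title{The Optimal Strategy Proof Approximation of Egalitarian Welfare for Two Facilities at Limited Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Facilities at Limited Locations}
\institute{}
\maketitle

\begin{abstract}
Two facilities are to serve agents on the unit interval, and must be built within a given closed set of feasible locations. We determine exactly how well deterministic and strategy proof mechanisms can approximate the optimal egalitarian welfare. In the worst case over feasible sets, and with eight or more agents, the best ratio is $\rho\approx1.5339$, the largest root of $8\rho^3-14\rho^2+2\rho+1$. It is attained by an anonymous mechanism that uses at most four of the feasible locations. Walsh reported a ratio of $\frac32$ for a modified endpoint mechanism. Our lower bound shows that no deterministic and strategy proof mechanism achieves this. We also improve Walsh's guarantees for the utilitarian welfare from 2 to $\frac32$, for the social satisfaction from linear to $\frac74$, and for the minimum satisfaction from unbounded to $\frac74$. For these three objectives we give lower bounds that do not match. With $k\geq3$ facilities, the best egalitarian ratio lies between $\frac{3k}{3k-2}$ and $\frac{k}{k-1}$.
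\end{abstract}

\section{Introduction}

A town that plans two clinics can usually build on only some of its land. It also has to rely on residents to say where they need the service, and residents may lie to bring a clinic closer. Walsh \cite{walsh} studied how well strategy proof mechanisms can perform under such limits on location. For one facility, he paired his mechanism with lower bounds. For two facilities, he analysed one mechanism, $\EP$, which builds at the feasible locations nearest to the two outermost agents. This left open how far its guarantees on welfare and satisfaction could be improved.

Our main contribution is to settle this question for deterministic mechanisms and the egalitarian welfare. The best possible ratio is the cubic irrational $\rho\approx1.5339$. This is larger than the ratio of $\frac32$ stated for $\EP$ in \cite{walsh}. A small example shows that the ratio of $\EP$ is in fact at least $\frac53$, and our lower bound shows that no other deterministic and strategy proof mechanism restores the stated guarantee.

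The upper bound uses a new mechanism in which agents can veto departures from a default pair of locations. The lower bound rests on a way to shut a location permanently. On a suitable set of four locations, any mechanism that beats $\rho$ must leave a certain location empty whenever two particular reports are present, whatever everybody else reports. Four reports then fix the whole solution, and small groups of agents can exploit this.

The same mechanisms improve on $\EP$ for the other three welfare and satisfaction objectives, although there our bounds leave gaps. Table~\ref{tab} collects the results for two facilities.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c|}\hline
 & egalitarian & utilitarian & social & minimum\\[-1mm]
 & welfare & welfare & satisfaction & satisfaction\\ \hline\hline
lower bound & $\bm{\rho\approx1.5339}$ & $\bm{5/4}$ & $\bm{4/3}$ & $\bm{(\sqrt{17}-1)/2\approx1.56}$\\ \hline
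our mechanisms & $\bm{\rho\approx1.5339}$ & $\bm{3/2}$ & $\bm{7/4}$ & $\bm{7/4}$\\ \hline
$\EP$ \cite{walsh} & $\bm{\geq5/3}$ & $2$ & $3n/4-1/2$ & $\infty$\\ \hline
\end{tabular}
\medskip
\caption{Worst case ratios of deterministic and strategy proof mechanisms for two facilities at limited locations. Entries in {\bf bold} are proved in this paper.}\label{tab}
\end{table}

\section{Related work}

Approximate mechanism design for facility location began with Procaccia and Tennenholtz \cite{pt}, who analysed the endpoint mechanism on an unrestricted line. Lu {\it et al.} \cite{lu} and Fotakis and Tzamos \cite{ft} proved linear lower bounds on approximating the total distance with two facilities. We borrow from Lu {\it et al.} the observation that agents at a common location cannot gain by lying together. The characterization in \cite{ft} does not apply here. It assumes a bounded ratio for distance, which a good approximation of welfare need not have.

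Feldman, Fiat and Golomb \cite{ffg} studied the total distance to one facility chosen from a set of candidates. Tang {\it et al.} \cite{tang} proved that, with two facilities, $\EP$ 3-approximates the maximum distance and that no deterministic and strategy proof mechanism does better. The maximum distance and the egalitarian welfare have the same optimal solutions, but our results show that they call for different mechanisms. Kanellopoulos and Voudouris \cite{kv1,kv2} consider candidate locations when the facilities differ and agents approve only some of them. Our facilities are identical.

The closest work is that of Walsh \cite{walsh}, whose model and objectives we adopt. The satisfaction objectives come from Mei {\it et al.} \cite{mei}. Our simpler lower bounds extend an argument used in \cite{ffg,tang,walsh}, which starts with nearly indifferent agents and then moves one who lost. In our voting mechanism, each facility follows a generalized median rule \cite{moulin} over two locations. Keeping a default unless everybody consents to a change is also a familiar device in social choice. We know of no earlier welfare or satisfaction lower bounds specific to two identical facilities at limited locations.

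\section{Formal background}

There are $n$ agents at $x_1\leq\ldots\leq x_n$ in $[0,1]$, and a non-empty closed set $F\subseteq[0,1]$ of feasible locations. A mechanism knows $F$, and maps the reported locations to two points of $F$, possibly equal. These points are {\em open}, and the rest of $F$ is {\em shut}. All mechanisms in this paper are deterministic.

An agent at $x$ is served by the nearest facility, with ties broken to the left. If this is at $y$, the agent has {\em utility} $1-|x-y|$ and {\em happiness}
\[
h_x(y)=1-\frac{|x-y|}{\max(x,1-x)}.
\]
The {\em egalitarian} and {\em utilitarian welfare} are the minimum and the sum of the utilities. The {\em minimum} and {\em social satisfaction} are the minimum and the sum of the happinesses. A mechanism {\em $\alpha$-approximates} an objective iff the optimum over feasible solutions is always at most $\alpha$ times the value obtained. Note that, in any solution, the middle one of three agents shares a facility with one of the other two.

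A mechanism is {\em anonymous} iff it ignores the names of the agents. It is {\em strategy proof} iff no agent can reduce their distance by a false report. None of our lower bounds assumes anonymity.

\begin{mylemma}[\cite{lu}]\label{group}
Suppose some agents located at $x$ change their reports, not necessarily to the same point. Under a strategy proof mechanism, the distance from $x$ to the nearest facility does not decrease.
\end{mylemma}
\myproof Change the reports one at a time. A step that decreased the distance would be a profitable lie for an agent at $x$. \myqed

In particular, if the unique nearest feasible location to $x$ is shut, then agents at $x$ cannot open it.

Our mechanisms use four {\em landmarks}, defined from a parameter $\lambda$. We take $\lambda=\frac13$ for welfare and $\lambda=\frac37$ for satisfaction. Let $a$ be the largest feasible location in $[0,\lambda]$, and $b$ the smallest in $[1-\lambda,1]$. Let $p$ and $q$ be the smallest and largest in $[\lambda,1-\lambda]$. If one of these three intervals has no feasible location, we call $F$ {\em degenerate}. We then always open $\{a,b\}$, replacing a missing $a$ by $\min F$ and a missing $b$ by $\max F$.

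Otherwise $a\leq\lambda\leq p\leq q\leq1-\lambda\leq b$, and nothing in $(a,p)$ or $(q,b)$ is feasible. An agent at $x$ is {\em left} if $x<\frac{a+p}2$, {\em right} if $x>\frac{q+b}2$, and {\em central} otherwise. We consider the following mechanisms.

\begin{itemize}
\item $\Vote(\tau)$ puts one facility at $a$ if more than $\tau n$ agents are left, and otherwise at $p$. It puts the other at $b$ if more than $\tau n$ agents are right, and otherwise at $q$.
\item $\LV$ has the default solution $\{p,b\}$. An agent {\em vetoes} a solution if their report is strictly further from it than from the default. The mechanism returns the first of $\{a,q\}$, $\{a,p\}$, $\{a,b\}$ that nobody vetoes. If all three are vetoed, it returns the default.
\item $\RV$ is the mirror image of $\LV$.
\end{itemize}

\begin{mylemma}\label{sp}
These mechanisms are anonymous and strategy proof.
\end{mylemma}
\myproof Anonymity is clear. In $\Vote(\tau)$, each facility is decided by a monotone vote between two locations, and a truthful agent votes for a nearest one. A lie therefore brings neither facility closer.

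Consider $\LV$. A left agent vetoes nothing, and gets their nearest landmark from each listed solution. If the default is returned, other agents have vetoed the whole list, which the left agent cannot change. Any other agent does at least as well as under the default, and only $\{a,q\}$ can be strictly better for them than the default. If it is strictly better, they do not veto it. It is then returned unless somebody else vetoes it. \myqed

\begin{mylemma}\label{veto}
If $\LV$ does not open $a$, there are agents at $z$ and $z'$ with $\frac{a+p}2<z<\frac{p+b}2<z'$, such that in addition $z<\frac{p+q}2$ or $z'>\frac{q+b}2$.
\end{mylemma}
\myproof A veto of $\{a,b\}$ comes from $(\frac{a+p}2,\frac{p+b}2)$. A veto of $\{a,p\}$ comes from beyond $\frac{p+b}2$. A veto of $\{a,q\}$ comes from $(\frac{a+p}2,\frac{p+q}2)$ or from beyond $\frac{q+b}2$. Take $z$ to be the first agent beyond $\frac{a+p}2$, and $z'=x_n$. \myqed

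\section{Two facilities, welfare approximations}

In this section $\lambda=\frac13$. Suppose $F$ is degenerate. Then either $b-a\leq\frac23$ or no feasible location lies strictly between $a$ and $b$. So every agent is within $\frac13$ of a facility or is served at a nearest feasible location. This $\frac32$-approximates both welfare objectives, and in the upper bounds below we may assume that $F$ is not degenerate.

\subsection{Egalitarian welfare}

Section 8 of \cite{walsh} states that $\EP$ $\frac32$-approximates the egalitarian welfare. However, let $F=\{0,\frac13,1\}$, with agents at $\frac16-\epsilon$, $\frac12$ and $1$. $\EP$ opens $\{0,1\}$, giving welfare $\frac12$, whilst $\{\frac13,1\}$ gives $\frac56-\epsilon$. Its ratio is thus at least $\frac53$.

We can do better by choosing a mechanism to suit $F$. Let $\theta\approx0.65194$ be the unique root in $(0,1)$ of
\[
f(\theta)=\theta^3+2\theta^2-14\theta+8.
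\]
Let $c=1-\theta$ and $\rho=1/\theta\approx1.5339$. Note that $c>\frac13$.

\begin{mytheorem}\label{upper}
For two facilities, every closed feasible set and any number of agents, there is an anonymous and strategy proof mechanism that $\rho$-approximates the optimal egalitarian welfare.
\end{mytheorem}
\myproof Write $s=p-a$, $g=q-p$, $t=b-q$ and $r=1-q$. Consider three conditions, which depend only on $F$:
\begin{align}
\tfrac{s+g+t}2&\leq c+\theta\min\left(\tfrac s2,\tfrac t2\right),\tag{V}\\
p&\leq c+\theta\min\left(\tfrac s2,\max(\tfrac{t-g}2,\tfrac t4)\right),\tag{L}\\
r&\leq c+\theta\min\left(\tfrac t2,\max(\tfrac{s-g}2,\tfrac s4)\right).\tag{R}
\end{align}
We show that $\Vote(0)$, $\LV$ and $\RV$ achieve the ratio under (V), (L) and (R) respectively, and then that one of the conditions always holds.

Fix an optimal solution, and let $\delta$ be its maximum distance. We need the distance $d$ of each agent under the mechanism to satisfy $1-d\geq\theta(1-\delta)$, that is, $d\leq c+\theta\delta$. This is immediate if $d\leq\frac13$ or $d\leq\delta$.

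\smallskip
{\em Suppose (V) holds, and run $\Vote(0)$.} Any agent who is not between the two facilities is within $\frac13$ of one of them. Unless there are both left and right agents, the facilities are at most $\frac23$ apart, and we are done. So let $x_1$ be left, let $x_n$ be right, and consider an agent at $x\in(a+\frac13,b-\frac13)$. Then $x_1<x<x_n$ and $d\leq\frac{s+g+t}2$.

By symmetry, suppose $x$ shares an optimal facility $y$ with $x_1$. If $y\leq a$, then $d\leq x-a\leq\delta$. Otherwise $y\geq p$, so $\delta\geq p-x_1\geq\frac s2$, and (V) gives the required bound.

\smallskip
{\em Suppose (L) holds, and run $\LV$.} An agent who is not left is within $\frac13$ of the default, and so within $\frac13$ of the solution returned. A left agent is within $\frac13$ of $a$. It remains to consider a left agent at $x$ when $a$ is shut. Here $d=p-x\leq p$. Take $z$ and $z'$ from Lemma~\ref{veto}. There are two cases.

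In the first case, $z$ shares an optimal facility $y$ with $x$. If $y\geq p$, then $d\leq\delta$. Otherwise $y\leq a$ and $\delta\geq z-a\geq\frac s2$.

In the second case, $z$ shares an optimal facility $y$ with $z'$. We claim that $\delta\geq\max(\frac{t-g}2,\frac t4)$. If $y\geq b$, then $\delta\geq b-z\geq\frac t2$. Otherwise $y\leq q$, and $\delta\geq z'-q\geq\frac{t-g}2$. Moreover, either $z'>\frac{q+b}2$, giving $\delta\geq\frac t2$, or $z<\frac{p+q}2$, giving $2\delta\geq z'-z\geq\frac t2$. This proves the claim.

In both cases, (L) gives $d\leq c+\theta\delta$. The argument for (R) is symmetric.

\smallskip
{\em Suppose all three conditions fail.} By symmetry, let $s\leq t$. Since (V) fails,
\begin{equation}\label{e1}
cs+g+t>2c.
\end{equation}
The minimum in (R) is attained by its second term. Since (R) fails,
\begin{equation}\label{e2}
\theta s<\theta g+2(r-c)\qquad\mbox{and}\qquad\theta s<4(r-c).
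\end{equation}
We also have $p+g+r=1$ and $t\leq r$. If $p>c+\frac{\theta s}2$, then \eqref{e1} and $s\leq1$ give
\[
1\geq p+g+t>3c-(c-\tfrac\theta2)s\geq2-\tfrac{3\theta}2>1.
\]
Hence (L) must fail because $p>c+\theta\frac{t-g}2$. Substituting $p=1-g-r$ turns this into
\begin{equation}\label{e3}
(2-\theta)g<2\theta-2r-\theta t.
\end{equation}
Multiply \eqref{e1} by $\theta$, and eliminate $s$ using each half of \eqref{e2} in turn:
\[
\theta(2-\theta)g+2cr+\theta t>2c,\qquad
\theta g+4cr+\theta t>2c(2-\theta).
\]
Eliminating $g$ with \eqref{e3} gives
\begin{align*}
\theta ct-2(\theta-c)r&>2c-2\theta^2,\\
\theta ct+\big(2c(2-\theta)-\theta\big)r&>c(2-\theta)^2-\theta^2.
\end{align*}
Both remain true when $t$ is replaced by $r\geq t$. They then say that
\[
\frac{4-8\theta+4\theta^2-\theta^3}{\theta^2-6\theta+4}<r<\frac{2(\theta^2+\theta-1)}{\theta^2+3\theta-2},
\]
where the denominators are positive (about $0.51$ and $0.38$). But these two fractions are equal, because
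\begin{align*}
&(4-8\theta+4\theta^2-\theta^3)(\theta^2+3\theta-2)-2(\theta^2+\theta-1)(\theta^2-6\theta+4)\\
&\qquad=\theta(1-\theta)f(\theta)=0.
\end{align*}
This is a contradiction. As the choice of mechanism depends only on $F$, Lemma~\ref{sp} completes the proof. \myqed

This mechanism discards all but four feasible locations, and uses little of the information in the reports. Nevertheless, it is optimal. The hardest feasible set is one on which (V), (L) and (R) all hold with equality.

\begin{mytheorem}\label{lower}
There is a set of four feasible locations on which, for two facilities and every $n\geq8$, no deterministic and strategy proof mechanism approximates the optimal egalitarian welfare with a ratio less than $\rho$.
\end{mytheorem}
\myproof Let $F=\{a,p,q,1\}$, where
\[
g=\frac{2c}{3(2-\theta)},\qquad q=\theta\left(1-\frac g2\right),\qquad p=q-g,\qquad a=p-2g.
\]
Put $t=1-q$. Numerically,
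\[
a\approx0.0794,\quad p\approx0.4237,\quad q\approx0.5958,\quad g\approx0.1721,\quad \tfrac{t-g}2\approx0.1160.
\]
We use the three identities
\begin{equation}\label{id}
1-p=\theta\left(1-\tfrac{t-g}2\right),\qquad q=\theta\left(1-\tfrac g2\right),\qquad\tfrac{1+a}2=\theta(1-g).
\end{equation}
The second and third follow directly from the definitions. The first says that $(2-\theta)(1-p)=2\theta q$. After substitution, this becomes $c(4-\theta)(2-\theta)=\theta^2(5-2\theta)$, which is $f(\theta)=0$.

Suppose a strategy proof mechanism has a ratio less than $\rho$, and let $\epsilon>0$ be sufficiently small. We need four positions, with the following strict preferences over $F$.
\[
\begin{array}{l@{\qquad}l}
w_1=\frac{a+p}2-\epsilon & \mbox{$a$ is best,}\\[1mm]
w_2=\frac{a+q}2-\epsilon & \mbox{$a$ and $p$ are the best two,}\\[1mm]
w_3=\frac{p+1}2+\epsilon & \mbox{$q$ and $1$ are the best two,}\\[1mm]
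w_4=\frac{q+1}2+\epsilon & \mbox{$1$ is best.}
\end{array}
\]

{\em Claim 1. Whenever $w_1$ and $w_3$ are both reported, $p$ is shut.}

Take any two agents and put them at $w_1$ and $w_3$. To begin with, put all the others at $\frac{p+q}2-\epsilon$.

Suppose the agent at $w_1$ reports $0$. In the resulting problem, $\{a,q\}$ has welfare $1-\frac{t-g}2-\epsilon$, and any solution without $a$ has welfare at most $1-p$. By \eqref{id}, the mechanism must open $a$. By strategy proofness, it also opens $a$ when this agent is truthful.

Suppose instead that the agent at $w_3$ reports $1$. Now $\{p,1\}$ has welfare $1-g-\epsilon>0.82$, and any solution with neither $q$ nor $1$ has welfare at most $p<0.43$. So the mechanism opens $q$ or $1$. By strategy proofness, it also opens $q$ or $1$ when this agent is truthful.

This accounts for both facilities, so $p$ is shut. But $p$ is the unique nearest feasible location of all the other agents. By Lemma~\ref{group}, it stays shut whatever they report.

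\smallskip
{\em Claim 2. Whenever $w_2$ and $w_4$ are both reported, $q$ is shut.}

Put any two agents at $w_2$ and $w_4$, and all the others at $\frac{p+q}2+\epsilon$.

Suppose the agent at $w_4$ reports $1$. As $p-w_2=\frac g2+\epsilon$, the solution $\{p,1\}$ has welfare $1-\frac g2-\epsilon$. Any solution without $1$ has welfare at most $q$. By \eqref{id}, the mechanism opens $1$.

Suppose instead that the agent at $w_2$ reports $0$. Then $\{a,q\}$ has welfare $1-\frac t2-\epsilon>0.79$. Any solution with neither $a$ nor $p$ has welfare at most $1-q<0.41$. So the mechanism opens $a$ or $p$.

By strategy proofness, the truthful reports open $1$ and one of $a$ and $p$. Hence $q$ is shut. It is the unique nearest feasible location of the other agents, so it stays shut whatever they report.

\smallskip
{\em Claim 3. Whenever $w_1,w_2,w_3,w_4$ are all reported, the solution is $\{a,1\}$.}

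By Claims 1 and 2, only $a$ and $1$ can be open. If just one of them is, then the agent at $w_1$ or the agent at $w_4$ has utility below $0.29$. This is too little, as $\{p,q\}$ always has welfare at least $1-p>0.57$.

\smallskip
Finally, put four agents at $w_1$, one at $\frac{1+a}2$, and the remaining $n-5\geq3$ at $1$. By Claim 3, the four agents at $w_1$ could open $a$ by reporting $w_1,w_2,w_3,w_4$. Likewise, three of the agents at $1$ could open $1$ by reporting $w_2,w_3,w_4$. By Lemma~\ref{group}, the truthful reports must therefore open both $a$ and $1$.

The agent at $\frac{1+a}2$ then has utility $\frac{1+a}2=\theta(1-g)$. However, $\{p,1\}$ has welfare $1-g-\epsilon$. The ratio tends to $\rho$ as $\epsilon$ tends to zero, a contradiction. \myqed

When every location is feasible, simply building at $\frac14$ and $\frac34$ gives a ratio of $\frac43$. Limiting the locations thus makes the egalitarian welfare of two facilities strictly harder to approximate.

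\subsection{Utilitarian welfare}

For the utilitarian welfare, we let a facility move outwards only when enough agents ask for this.

\begin{mytheorem}\label{util}
For two facilities and every closed feasible set, there is an anonymous and strategy proof mechanism that $\frac32$-approximates the optimal utilitarian welfare.
\end{mytheorem}
\myproof Let $u$ be the utility that an agent receives, and $u^*$ their utility from a nearest feasible location. It suffices that the {\em surpluses} $3u-2u^*$ have a non-negative sum. An agent at distance $d$ has surplus at least $1-3d$. An agent in $[a,p]$ or $[q,b]$ who is served at a nearest feasible location has surplus at least $\frac23$.

If $q\leq2a$, always open $\{a,b\}$. Left agents, right agents and agents beyond $\frac23$ are within $\frac13$ of a facility. A central agent at $x\leq\frac23$ has $u\geq1-x+a$ and $u^*\leq1-x+2a$, and so has surplus at least $1-x-a\geq0$. The case $1-p\leq2(1-b)$ is symmetric. Otherwise, run $\Vote(\frac14)$. There are three cases.

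First, suppose the votes select $p$ and $q$. At most $\frac n4$ left agents have surplus at least $1-3p$, and at most $\frac n4$ right agents have surplus at least $3q-2$. Neither bound is positive, so together they contribute at least $\frac n4(3q-3p-1)\geq-\frac n4$. There are at least $\frac n2$ central agents. Each is within $\frac16$ of a facility or is served at a nearest feasible location, so has surplus at least $\frac12$.

Second, suppose the votes select $a$ and $q$ (the case of $p$ and $b$ is symmetric). At most $\frac n4$ right agents have surplus at least $-(2-3q)$. As $a<\frac q2$, every agent in $[0,q]$ is within $\frac q2$ of a facility, and has surplus at least $\frac{2-3q}2\geq0$. The remaining agents have surplus at least $\frac23$, which is larger still. The sum is non-negative.

Third, suppose the votes select $a$ and $b$. Left agents have non-negative surplus of at least $\frac23-3a$, and right agents have non-negative surplus of at least $\frac23-3(1-b)$. Each group has more than $\frac n4$ members. Central agents have surplus at least $1-\frac32(b-a)$. If this is negative, the sum is at least
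\[
\tfrac n4\left(3(b-a)-\tfrac53\right)+\tfrac n2\left(1-\tfrac32(b-a)\right)=\tfrac n{12}.
\]
\myqed

Our next three lower bounds share one construction. Let $F=\{\gamma,\frac12,1-\gamma\}$ and $m=\frac\gamma2+\frac14$. Put three groups of agents at $m-\epsilon$, $m+\epsilon$ and $1-m+\epsilon$. Each group has a different nearest feasible location, so one group finds theirs shut. We call this the {\em losing} group. By Lemma~\ref{group}, the location stays shut wherever that group moves. We give all values in the limit as $\epsilon$ tends to zero.

\begin{mytheorem}
For two facilities, three agents and $F=\{0,\frac12,1\}$, no deterministic and strategy proof mechanism approximates the optimal utilitarian welfare with a ratio less than $\frac54$.
\end{mytheorem}
\myproof Take $\gamma=0$ and groups of one agent. Move the losing agent onto their shut location. The welfare is at most $\frac12+\frac34+\frac34=2$. Opening both that location and $\frac12$ gives $1+\frac34+\frac34=\frac52$. \myqed

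\section{Two facilities, satisfaction approximations}

In this section $\lambda=\frac37$. The happiness $h_x(y)$ does not decrease when either of $x$ and $y$ moves towards the other. For $x\leq\frac12$ we have $h_x(y)\leq\frac{1-y}{1-x}$, with equality when $y\geq x$. Symmetrically, for $x\geq\frac12$ we have $h_x(y)\leq\frac yx$, with equality when $y\leq x$.

We now define the surplus of an agent to be $7h-4h^*$, where $h$ is their happiness and $h^*$ is their happiness from a nearest feasible location. We use three facts, along with their mirror images.
\begin{enumerate}
\item[(i)] An agent in $[a,p]$ who is served at a nearest feasible location has $h\geq\frac{2(1-p)}{2-a-p}\geq\frac35$, and so has surplus at least $\frac95$.
\item[(ii)] If $a$ is open, an agent in $[0,a]$ has $h\geq1-a$. With (i), every left agent then has surplus at least $\min(\frac95,3-7a)\geq0$.
\item[(iii)] If $[\frac37,\frac47]$ contains both a facility and a nearest feasible location of an agent, then the agent has surplus at least $\frac57$. Indeed, inside this interval $h\geq\frac57$, and at $x<\frac37$ the surplus is at least $(3-\frac{16}7)/(1-x)$.
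\end{enumerate}
If $F$ is degenerate, then every agent is served at a nearest feasible location, has $h\geq\frac47$, or is covered by (iii). No surplus is negative, so we may again assume that $F$ is not degenerate.

\subsection{Social satisfaction}

The ratio of $\EP$ for the social satisfaction grows linearly with $n$. Voting removes this dependence.

\begin{mytheorem}
For two facilities and every closed feasible set, there is an anonymous and strategy proof mechanism that $\frac74$-approximates the optimal social satisfaction.
\end{mytheorem}
\myproof For a central agent at $x$, let $e=\max(x,1-x)-x\geq0$. Then $h_x(a)/h^*\geq\frac{e+a}{e+q}\geq\frac aq$. So if $7a\geq4q$, always opening $\{a,b\}$ leaves no surplus negative. The same is true if $7(1-b)\geq4(1-p)$. Otherwise $a$ and $1-b$ are both less than $\frac{16}{49}$, and we run $\Vote(\frac38)$. We show that the surpluses have a non-negative sum.

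Suppose the votes select $p$ and $q$. Left and right agents have surplus at least $3-7p$ and $7q-4$ respectively, and both bounds lie in $[-1,0]$. Together they contribute at least $\frac{3n}8(7q-7p-1)\geq-\frac{3n}8$. An agent in $[p,q]$ has $h\geq\frac67$. With (i), each of the at least $\frac n4$ central agents has surplus at least $\frac95$, which is enough.

Suppose the votes select $a$ and $q$ (the case of $p$ and $b$ is symmetric). At most $\frac{3n}8$ right agents have surplus at least $-1$. By (ii) and (iii), all other agents have surplus at least $\frac57$, and $\frac58\cdot\frac57>\frac38$.

Suppose the votes select $a$ and $b$, and let $S=a+1-b$. By (ii), left agents have surplus at least $\frac95-4a>0$, and right agents at least $\frac95-4(1-b)>0$. Central agents have $h\geq S$, so surplus at least $7S-4$. If this is negative, the sum is at least $\frac{3n}8(\frac{18}5-4S)+\frac n4(7S-4)>0$. \myqed

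\begin{mytheorem}
For two facilities, five agents and $F=\{0,\frac12,1\}$, no deterministic and strategy proof mechanism approximates the optimal social satisfaction with a ratio less than $\frac43$.
\end{mytheorem}
\myproof Take $\gamma=0$ and groups of sizes 2, 1 and 2. Move the losing group onto their shut location. Every other agent has happiness at most $\frac23$, and obtains this from a facility at $\frac12$. If an outer group loses, the mechanism achieves at most 3 and the optimum is 4. If the middle group loses, these values are $\frac83$ and $\frac{11}3$. \myqed

\subsection{Minimum satisfaction}

The ratio of $\EP$ for the minimum satisfaction is unbounded. The three mechanisms of Theorem~\ref{upper} achieve a small constant.

\begin{mytheorem}
For two facilities and every closed feasible set, there is an anonymous and strategy proof mechanism that $\frac74$-approximates the optimal minimum satisfaction.
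\end{mytheorem}
\myproof Fix an optimal solution, with minimum satisfaction $H$. First suppose that $8q\leq7(1-p)(p+b)$, and run $\LV$. By (ii) and (iii), and since nobody does worse than under the default, we need only consider a left agent at $x$ when $a$ is shut. This agent has happiness $h=\frac{1-p}{1-x}$. Take $z$ and $z'$ from Lemma~\ref{veto}.

Suppose $z$ shares an optimal facility $y$ with $z'$. If $y\leq q$, then $H\leq h_{z'}(y)\leq\frac{2q}{p+b}$. If $y\geq b$, then $H\leq h_z(y)\leq\frac{2p}{p+b}$. Either way, $H\leq\frac74(1-p)\leq\frac74h$.

Suppose instead that $z$ shares $y$ with $x$. If $y\geq p$, then $H\leq h$. If $y\leq a$, then $H\leq h_x(y)\leq\frac{1-y}{1-x}$. As $z>\frac{y+p}2$, we also have $H\leq h_z(y)\leq\frac{2(1-p)}{2-y-p}$. Hence
\[
\frac Hh\leq\min\left(\frac{1-y}{1-p},\ \frac2{2-y-p}\right).
\]
If the first term exceeds $\frac74$, then $2-y-p>\frac{11}4\cdot\frac37>\frac87$, and the second is below $\frac74$.

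Symmetrically, $\RV$ achieves the ratio if $8(1-p)\leq7q(2-q-a)$.

Now suppose both conditions fail, and put $A=7(1-a)$ and $B=7b$. Multiplying the two reversed inequalities, and using $p\geq\frac37$ and $1-q\geq\frac37$, gives $(A+3)(B+3)<64$. By symmetry let $B\leq A$, so that $4\leq B<5$.

Run $\Vote(0)$. By (ii) and (iii), we need only consider a central agent when $x_1$ is left and $x_n$ is right. This agent is at least as happy as one at $\frac{a+b}2\leq\frac12$, so $h\geq\frac{2(7-B)}{7-B+A}$. If the agent shares an optimal facility $y$ with $x_1$, then either $y\leq a$ and $H\leq h$, or $y\geq p$ and
\[
H\leq h_{x_1}(y)\leq\frac{2(1-p)}{2-a-p}\leq\frac8{4+A}.
\]
Sharing with $x_n$ similarly gives $H\leq h$ or $H\leq\frac8{4+B}$. It thus suffices that $\frac74\cdot\frac{2(7-B)}{7-B+A}\geq\frac8{4+B}$, which rearranges to $(7-B)(12+7B)\geq16A$. This follows from
\[
(7-B)(12+7B)\geq16\left(\frac{64}{B+3}-3\right).
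\]
The last inequality holds at $B=4$ and $B=5$. It holds in between because its left side is concave and its right side is convex. \myqed

\begin{mytheorem}
There is a set of three feasible locations on which, for two facilities and three agents, no deterministic and strategy proof mechanism approximates the optimal minimum satisfaction with a ratio less than $\frac{\sqrt{17}-1}2$.
\end{mytheorem}
\myproof Take $\gamma=\frac{5-\sqrt{17}}4$ and groups of one agent. A facility at $\frac12$ gives each agent happiness $1/(\frac32-\gamma)=1-\gamma$. Move the losing agent to $0$, $\frac12$ or $1$, according to whether their shut location is $\gamma$, $\frac12$ or $1-\gamma$. Their happiness is now at most $\max(\frac12,2\gamma)=\frac12$. Opening both the shut location and $\frac12$ gives everybody at least $1-\gamma$. The ratio is at least $2(1-\gamma)=\frac{\sqrt{17}-1}2$. \myqed

When every location is feasible, building at $\frac13$ and $\frac23$ gives each agent happiness at least $\frac23$. Limiting the locations therefore makes this objective strictly harder to approximate as well.

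\section{Many facilities, welfare approximations}

We end with $k$ facilities, where each agent is again served by the nearest one. A mechanism that ignores the reports already approaches the optimal welfare as $k$ grows.

\begin{mytheorem}
For $k\geq2$ and every closed feasible set, there is a fixed placement of $k$ facilities that $\frac k{k-1}$-approximates both the optimal egalitarian and the optimal utilitarian welfare.
\end{mytheorem}
\myproof For $x\in[0,1]$, let $y_x$ be a nearest feasible location, and let
\[
S_x=\left\{y\in F:\ |x-y|\leq\tfrac1k+\left(1-\tfrac1k\right)|x-y_x|\right\}.
\]
This set contains $y_x$. A facility in $S_x$ gives an agent at $x$ at least a fraction $1-\frac1k$ of their best possible utility. So we want $k$ points that meet every $S_x$.

If $S_x$ lies wholly to the left of $S_{x'}$, then $y_{x'}>x+\frac1k$ and $x'>y_x+\frac1k$. Thus $x'+y_{x'}$ exceeds $x+y_x$ by more than $\frac2k$. These sums lie in $[0,2]$, so no $k+1$ of the sets are pairwise disjoint. Each set is the intersection of $F$ with a closed interval. The usual greedy method for piercing intervals therefore meets any finite collection of them with $k$ points of $F$. By compactness of $F^k$, some $k$ points meet them all. \myqed

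This placement loses at most a fraction $\frac1k$ of the optimal welfare. For the egalitarian welfare, two thirds of this loss is unavoidable.

\begin{mytheorem}
For every $k\geq3$, there is a set of $k+1$ feasible locations on which, for $k$ facilities and $k+1$ agents, no deterministic and strategy proof mechanism approximates the optimal egalitarian welfare with a ratio less than $\frac{3k}{3k-2}$.
\end{mytheorem}
\myproof Measure positions in units of $\frac1{3k+1}$. The feasible locations are $0$, $4$ and $6$, together with $3j+1$ for $3\leq j\leq k$. Put agents at $5-\epsilon$ and $5+\epsilon$, and one agent at each feasible location other than $4$ and $6$. Some location is shut, and the agent for whom it is nearest cannot open it.

If this location is $4$, move that agent to $3$. If it is $6$, move that agent to $7$. Otherwise leave the agent in place. In each case, the agent is now at least 3 units from every facility. On the other hand, opening all locations except a suitable one of $4$ and $6$ serves everybody within $1+\epsilon$ units. The ratio is at least $\frac{3k-\epsilon}{3k-2}$. \myqed

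Without limits on their locations, $k$ evenly spread facilities lose at most a fraction $\frac1{2k}$. Limiting the locations is thus costly for every $k\geq2$.

\section{Conclusions}

We have shown that the best ratio with which deterministic and strategy proof mechanisms can approximate the egalitarian welfare of two facilities at limited locations is $\rho\approx1.5339$, in the worst case over closed feasible sets and with at least eight agents. Four locations suffice both to achieve this ratio and to force it. The same mechanisms give small constant ratios for the utilitarian welfare and for the social and minimum satisfaction. We have not determined the exact ratios for those three objectives, or for three or more facilities.

\end{document}
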